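# FEASIBILITY DETERMINATION WITH RANDOM RUN TIMES AND PREEMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to decide, within a fixed budget of computer time, which of $r$ simulated systems have a mean above a threshold. Outputs lie in $[0,1]$. Run times are random integers that may depend on the output, and replications may be suspended or abandoned at no cost. We obtain three results. (i) We find the best error exponent for one system, among procedures whose probability of a wrong label vanishes uniformly, and the best fixed division of the budget among systems. (ii) We give an index rule that needs no knowledge of the distributions and is optimal in the worst case. For run times at most $L$, the largest fraction of the exponent in (i) that can be guaranteed is exactly $1/[r(1+1/2+\cdots+1/L)]$. A version of the rule has a positive exponent for all run-time distributions. (iii) For nondegenerate Bernoulli outputs near the threshold, the effective cost of a replication with run time $\tau$ is, up to constants, $(E\sqrt\tau)^2$ when this is finite, rather than $E\tau$.

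## 1 BACKGROUND

Feasibility determination asks which of several simulated systems have a mean in $\Gamma=[\gamma,\infty)$. Szechtman and Yücesan (2008), following the approach of Glynn and Juneja (2004), measured a procedure by the exponential decay rate of its expected number of errors. They showed that the best fixed allocation achieves $1/\sum_i I_i^{-1}$, where $I_i$ is the Cramér rate of system $i$ at $\gamma$, and they proposed an algorithm to learn that allocation.

Their model gives every replication the same cost. The resource that is actually limited is computer time, and the duration of a replication is often random and related to its output. A congested queue, for example, produces both a long run and a poor result. The simulationist must then decide how long to stay with a replication as well as which system to simulate. Finishing every replication risks spending the whole budget on one of them, while discarding long replications biases the estimate. This paper determines the best way to make that decision on the exponential scale.

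Earlier work on random run times lets replications finish. Glynn and Heidelberger (1990) study the bias caused by a time budget. Glynn and Whitt (1992) measure efficiency by the product of variance and mean run time. Jia (2013) and Ni et al. (2017) allocate time among systems in ranking and selection. Two other lines of work do interrupt runs. Luby, Sinclair, and Zuckerman (1993) show that not knowing the run-time distribution costs a logarithmic factor when restarting a Las Vegas algorithm, where a single completed run settles the question. Rhee and Glynn (2015) optimize random truncation for mean square error. We borrow from both. To our knowledge, the optimal error exponent under preemption has not been determined before.

With equal costs, much has been learned about adaptive allocation. Convergence to the optimal fractions does not imply the optimal exponent (Wu and Zhou 2018, Li and Wan 2026), so we do not use the adaptive guarantee stated by Szechtman and Yücesan. For several identification problems no procedure matches the best fixed allocation everywhere (Degenne 2023, Goldberger 2026). For sub-Gaussian outputs, sampling the system with the least evidence comes within a constant factor of the sub-Gaussian benchmark (Locatelli, Gutzeit, and Carpentier 2016, Ouhamma et al. 2021). All of these results count observations rather than time.

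Section 2 derives the rate that replaces Cramér's, and schedules that approach it when the distributions are known. Section 3 gives the index rule and our main result, a necessary and sufficient condition for what can be guaranteed when they are unknown. Section 4 evaluates the rates and gives examples. Section 5 concludes.

## 2 OPTIMAL ASYMPTOTIC ALLOCATION AND SCHEDULING

A replication, or *run*, of system $i$ is an independent draw $(\tau,X)$ from a law $P_i$. Write $\mu(P)=E_PX$ and fix $\gamma\in(0,1)$. We assume:

- **A1.** $\mu(P_i)\ne\gamma$ for every $i$.
- **A2.** $X\in[0,1]$ and $\tau\in\{1,2,\ldots\}$.

A procedure spends $n$ units of time, one at a time, each on a new or an unfinished run. The $s$th unit given to a run is said to be spent at *age* $s$. Its outcome is $X$ if $\tau=s$, and the message "still running" otherwise. Nothing else about the run is observed.

At the end, each system is labeled feasible, infeasible, or undetermined. Let $g_n$ be the expected number of systems that do not receive their correct label, so that "undetermined" counts as a failure. The *exponent* of a procedure is $\liminf_n -n^{-1}\log g_n$.

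A procedure is *valid* if the probability of labeling a feasible system infeasible, or the reverse, tends to zero uniformly over all laws satisfying A2. Validity rules out guessing. If labels are mandatory, the undetermined systems can be labeled arbitrarily without increasing $g_n$.

Let $\mathscr P$ be the weakly compact set of laws on $\{1,2,\ldots,\infty\}\times[0,1]$. For $Q\in\mathscr P$, let $Q^s$ be the law of what is observed of a run that is given at most $s$ units. Let $q_s$ be the law of the outcome at age $s$ given $\tau\ge s$, and define $p_s$ likewise from $P$. Put
$$F_s(Q)=Q(\tau\ge s),\qquad T_s(Q)=\sum_{u\le s}F_u(Q),\qquad K_s(Q\|P)=\mathrm{KL}(Q^s\|P^s).$$
The mean time $T_s$ is continuous and linear in $Q$. The relative entropy $K_s$ is nondecreasing in $s$, and jointly convex and lower semicontinuous in $(Q,P)$.

By the chain rule, $K_s=\sum_{u\le s}F_u(Q)k_u$ with $k_u=\mathrm{KL}(q_u\|p_u)$. Hence, for any nonincreasing sequence $N_s$ that is eventually zero,
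$$\sum_sN_sF_sk_s=\sum_s(N_s-N_{s+1})K_s,\qquad \sum_sN_sF_s=\sum_s(N_s-N_{s+1})T_s. \tag{1}$$
Throughout, $0\cdot\infty=0$.

Let $\mathscr A(P)$ be the closed set $\{Q:\mu(Q)\le\gamma\}$ if $\mu(P)>\gamma$, and $\{Q:\mu(Q)\ge\gamma\}$ otherwise. The rate of a system is
$$I(P)=\inf_{Q\in\mathscr A(P)}\ \sup_{s\ge1}\ \frac{K_s(Q\|P)}{T_s(Q)}. \tag{2}$$
The inner supremum is the most information per unit of time that a cutoff can extract. Let $I^{(c)}$ be the same quantity with $s\le c$.

The sets $\{Q\in\mathscr A(P):K_s\le\lambda T_s\text{ for }s\le c\}$ are compact and decrease in $c$. Therefore $I^{(c)}\uparrow I$. Also $I>0$, because $Q^s=P^s$ for all $s$ forces $Q=P$. If $\tau\le L$ under $P$, then $I=I^{(L)}$.

**Proposition 1** *Under A1 and A2, a valid procedure has exponent at most $\min_iI(P_i)$. If it gives system $i$ at most $\pi_in$ units, its exponent is at most $\pi_iI(P_i)$.*

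**Proof:** Let $P=P_i$ be feasible; the other case is symmetric. Take $\lambda>I(P)$ and $Q\in\mathscr A(P)$ with $K_s\le\lambda T_s$ for all $s$. Replace $P$ by $Q$, leaving the other systems alone.

The probability of labeling system $i$ feasible now tends to zero. To see this, replace infinite run times by $n+1$, which changes nothing observable. Then mix in an arbitrarily small mass at $X=0$ and apply validity.

Let $e_s$ be the number of units spent on system $i$ at age $s$. Only runs that survive age $s$ can reach age $s+1$, so $E_Qe_s=N_sF_s(Q)$ with $N_s$ nonincreasing. By the chain rule and (1), the relative entropy between the two laws of the entire experiment is
$$\sum_sE_Q[e_s]k_s=\sum_s(N_s-N_{s+1})K_s\le\lambda\sum_sE_Qe_s .$$
This is at most $\lambda n$, or $\lambda\pi_in$ in the second case.

Finally, for any laws $\mathbb P,\mathbb Q$ and event $A$, the data processing inequality gives
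$$-\log\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(A)}. \tag{3}$$
Apply this to the event that system $i$ is not labeled feasible. ∎

All our procedures use the following statistics, computed separately for each system. Put $b=\lceil n^{1/4}\rceil$. No run will receive more than $b$ units.

The *state* of a system is its data so far. In a given state, let $e_s$ count the units spent at age $s$, and let $\hat q_s$ be the empirical law of their outcomes. If $e_s=0$, take $\hat q_s$ to be "still running." Let $\hat Q$ have outcome laws $\hat q_1,\ldots,\hat q_b$, with its remaining mass at $(\infty,0)$. This is the product-limit estimator of Aalen and Johansen (1978). Write $\hat F_s=F_s(\hat Q)$ and $\hat T_s=T_s(\hat Q)$.

Divide $[0,1]$ into $b$ equal cells, and let brackets denote rounding each output to the left end of its cell. Define
$$\ell(Q)=\sum_{s\le b}e_s\,\mathrm{KL}([\hat q_s]\,\|\,[q_s]),\qquad G^+=\inf_{\mu(Q)\le\gamma}\ell(Q),\qquad G^-=\inf_{\mu(Q)\ge\gamma}\ell(Q).$$
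These are censored-data likelihood ratio statistics in the style of Thomas and Grunkemeier (1975). Each infimum is a finite-dimensional convex program. Since $\ell(\hat Q)=0$, at least one of $G^+,G^-$ is zero.

To *label from a state* is to declare the system feasible if $G^+\ge n^{3/4}$, infeasible if $G^-\ge n^{3/4}$, and undetermined otherwise.

**Lemma 1** *For any schedule, any true law $P$, and any $x$,*
$$\mathbb P\{\ell(P)\ge x\text{ in some state}\}\le(n+1)^{b(b+1)}e^{-x}.$$
*Consequently, labeling from any state, even one selected using the data, is valid.*

**Proof:** Given the past, an outcome at age $s$ has law $p_s$. We may therefore read the outcomes from independent i.i.d. lists, one per age.

Fix the number of occurrences of each of the $b+1$ rounded outcomes at each of the $b$ ages. This determines $\ell(P)$. The probability that the corresponding initial segments of the lists have these counts is at most $e^{-\ell(P)}$ (Dembo and Zeitouni 1998, Lemma 2.1.9). There are at most $(n+1)^{b(b+1)}$ arrays of counts, which proves the bound.

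A wrong label requires $\ell(P)\ge n^{3/4}$, and $b(b+1)\log(n+1)=o(n^{3/4})$. ∎

We will repeatedly pass to limits as follows. Any sequences $Q_n,Q'_n$ in $\mathscr P$ have a common subsequence along which they converge, say to $Q,Q'$. Since $b\to\infty$, the rounded laws have the same limits. Along this subsequence, for each $s$,
$$T_s(Q_n)\to T_s(Q),\qquad\liminf_nK_s([Q_n]\,\|\,[Q'_n])\ge K_s(Q\|Q'). \tag{4}$$

Now fix weights $W_1\ge\cdots\ge W_c>W_{c+1}=0$, and put $w_s=W_s-W_{s+1}$. The *$W$-roulette* handles runs one at a time. A run that survives age $s$ is continued or abandoned so as to keep
$$e_{s+1}=\big\lceil (W_{s+1}/W_s)\times\text{number of runs that have survived age }s\big\rceil .$$
It labels from the state reached after the last run that was finished or abandoned.

**Proposition 2** *For one system satisfying A1 and A2, the $W$-roulette is valid and has exponent at least*
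$$\inf_{Q\in\mathscr A(P)}\frac{\sum_sw_sK_s(Q\|P)}{\sum_sw_sT_s(Q)}. \tag{5}$$

**Proof:** Put $\kappa=e_1/W_1$. In the labeling state, induction on $s$ gives
$$\kappa W_s\hat F_s\le e_s\le\kappa W_s\hat F_s+s-1.$$
At least $n-c$ units have been used, so (1) gives $\kappa\sum_sw_s\hat T_s\ge n-c^2$. A second use of (1) gives, for every $Q$,
$$\ell(Q)\ge(n-c^2)\,\frac{\sum_sw_sK_s([\hat Q]\,\|\,[Q])}{\sum_sw_s\hat T_s}.$$

Let $\lambda$ be smaller than (5). Suppose that, for infinitely many $n$, some data sequence leads to failure while $\ell(P)<\lambda n$. Failure provides $Q'_n\in\mathscr A(P)$ with $\ell(Q'_n)<n^{3/4}$.

Take subsequential limits $Q$ of the estimates and $Q'$ of the $Q'_n$. By (4),
$$\sum_sw_sK_s(Q\|P)\le\lambda\sum_sw_sT_s(Q)\qquad\text{and}\qquad K_c(Q\|Q')=0.$$
Thus $Q$ and $Q'$ agree through age $c$, and $Q'\in\mathscr A(P)$ contradicts the choice of $\lambda$.

Hence, for large $n$, failure implies $\ell(P)\ge\lambda n$. Lemma 1 completes the proof. ∎

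The best weights come from a version of Cramér's formula in which the tilt increases with age. Suppose $\mu(P)>\gamma$; otherwise replace $(X,\gamma)$ by $(1-X,1-\gamma)$. Let $P(\tau\ge c)>0$. For $\lambda>0$ and $0<\theta_1\le\cdots\le\theta_c$, set $v_{c+1}=0$ and
$$v_s=-\frac1{\theta_s}\Big(\lambda+\log E\big[e^{-\theta_s(X1\{\tau=s\}+v_{s+1}1\{\tau>s\})}\,\big|\,\tau\ge s\big]\Big). \tag{6}$$

**Proposition 3** *Assume A1 and A2.*

*(a) $I^{(c)}(P)$ is the supremum of the $\lambda$ for which some such $\theta$ gives $v_1\ge\gamma$, and is zero if there are none. For each such pair $(\lambda,\theta)$, the roulette with $W_s=1/\theta_s$ has exponent at least $\lambda$.*

*(b) For one system, the supremum of the exponent over all valid procedures is $I(P)$. For $r$ systems with budget shares fixed in advance, it is*
$$\Big(\sum_iI(P_i)^{-1}\Big)^{-1}, \tag{7}$$
*approached with shares proportional to $I(P_i)^{-1}$.*

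**Proof:** Use the identity $\min_q\{E_qf+\theta^{-1}\mathrm{KL}(q\|p)\}=-\theta^{-1}\log E_pe^{-\theta f}$ at ages $c,c-1,\ldots,1$. Together with (1), it gives
$$v_1=\min_{Q\in\mathscr P}\Big\{\mu(Q)+\sum_{s\le c}w_s\big(K_s(Q\|P)-\lambda T_s(Q)\big)\Big\}.$$
The minimum assigns output zero to runs longer than $c$. If $v_1\ge\gamma$, then (5) is at least $\lambda$. It follows that $I^{(c)}\ge\lambda$, and Proposition 2 gives the claim about the roulette.

Conversely, let $0<\lambda<I^{(c)}$. Consider the convex lower semicontinuous functions $f_0=\mu(Q)-\gamma$ and $f_s=K_s-\lambda T_s$, $1\le s\le c$. Their maximum is positive on $\mathscr P$, so it is at least some $\eta>0$.

If finitely many real convex functions on a convex set have maximum at least $\eta$ everywhere, then some convex combination of them is at least $\eta$ everywhere (Fan, Glicksberg, and Hoffman 1957). Apply this on $\{K_c<\infty\}$. The $f_s$ are bounded below, so we can make all coefficients positive while keeping the combination nonnegative. It is then nonnegative on all of $\mathscr P$. Dividing by the coefficient of $f_0$ yields weights $w_s>0$ for which $v_1\ge\gamma$. This proves (a).

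Part (b) follows from (a), the convergence $I^{(c)}\uparrow I$, and Proposition 1, on maximizing $\min_i\pi_iI(P_i)$ over the shares $\pi_i$. ∎

**Example 1** *If $\tau\equiv1$, then $I$ is Cramér's rate and (7) is the formula of Szechtman and Yücesan. If the largest possible run time is $c$, a constant $\theta$ corresponds to finishing every run. The condition $v_1\ge\gamma$ then reads $Ee^{\lambda\tau-\theta(X-\gamma)}\le1$, the usual renewal-reward condition.*

**Example 2** *Consider one system and a valid procedure that never leaves an unfinished run. If its first run outlasts the budget, it sees what it would see under a law with $\tau\equiv n+1$ and an output on the wrong side of $\gamma$. Hence $g_n\ge(1-o(1))P(\tau>n)$. For lognormal or power-law run times its exponent is zero, although $I(P)>0$.*

The optimal weights depend on $P$. We next remove this dependence.

## 3 INDEX ALGORITHM

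A *profile* is a nonincreasing function $\rho:\{1,2,\ldots\}\to[0,\infty)$ with $\rho(1)>0$. It specifies how much of the information available at each cutoff we wish to secure. Define
$$I_\rho(P)=\inf_{Q\in\mathscr A(P)}\sup_s\ \rho(s)\frac{K_s(Q\|P)}{T_s(Q)},\qquad R(P)=\sum_{s:\,P(\tau\ge s)>0}\frac{\rho(s)}s .$$
Then $I_\rho\ge\rho(c)I^{(c)}$ for every $c$. In particular, $I_\rho>0$ whenever $\rho$ is positive.

In any state, define the *effective sample size* at age $s$ by $M_s=e_s/\hat F_s$, with $M_s=M_{s-1}$ if $\hat F_s=0$. At most $e_s\hat q_s(\text{still running})$ runs can reach age $s+1$. Consequently $M_{s+1}\le M_s$, with equality if no run is waiting for its $(s+1)$st unit.

**Algorithm.** Give each system $\lfloor n/r\rfloor$ units, used as follows.

1. For each $s\le b$ with $\rho(s)>0$, compute the index $D_s=M_s\hat T_s/\rho(s)$. Call $D=\min_sD_s$ the *level* of the state.
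2. Let $s$ be the smallest age with $D_s=D$. If $s=1$, start a new run. Otherwise, give one unit to a run that is waiting for its $s$th unit.
3. Repeat until the units are exhausted. Label from a state with the highest level reached.

The product $M_s\hat T_s$ estimates the time that a pure cutoff at $s$ would need to reach effective sample size $M_s$. The schedule uses only run times. The outputs enter once, when the label is computed.

**Lemma 2** *Step 2 can always be carried out. After $t$ units have been spent on a system with $R(P)<\infty$, the highest level reached is at least $(t-b)/R(P)$. In a state of level $D$,*
$$\ell(Q)\ge D\,\rho(s)\frac{K_s([\hat Q]\,\|\,[Q])}{\hat T_s}\qquad\text{for all }Q\text{ and all }s\le b. \tag{8}$$

**Proof:** If $s>1$ and no run is waiting, then $M_s=M_{s-1}$. Since $\hat T_{s-1}\le\hat T_s$ and $\rho(s-1)\ge\rho(s)$, we get $D_{s-1}\le D_s$. So step 2 does not select $s$.

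Let $m$ be the highest level reached. Since $\hat F$ is nonincreasing, $\hat T_s\ge s\hat F_s$, and so $M_s\hat T_s\ge se_s$. Whenever age $s$ is selected, therefore, $se_s\le\rho(s)m$. Applying this at its last selection shows that its final count is at most $\rho(s)m/s+1$. Only ages with $s\le b$ and $P(\tau\ge s)>0$ can be selected. Summing over them gives $t\le R(P)m+b$.

Finally, $e_u=M_u\hat F_u\ge M_s\hat F_u$ for $u\le s$. The chain rule gives $\ell(Q)\ge M_sK_s([\hat Q]\|[Q])$, and $M_s\ge D\rho(s)/\hat T_s$. ∎

The lemma holds path by path. It therefore covers the rare data sequences that determine the exponent, on which the estimates may be far from the truth.

**Theorem 1** *Assume A1, A2, and $R(P_i)<\infty$ for all $i$. The algorithm is valid, and its exponent is at least*
$$\min_i\frac{I_\rho(P_i)}{r\,R(P_i)} .$$

**Proof:** Validity is Lemma 1. Fix a system with law $P$, write $R=R(P)$, and take $\lambda<I_\rho(P)/(rR)$. The labeling state has level at least $(1-o(1))n/(rR)$.

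Suppose that, for infinitely many $n$, some data sequence leads to failure while $\ell(P)<\lambda n$. As before, there are $Q'_n\in\mathscr A(P)$ with $\ell(Q'_n)<n^{3/4}$. Let $Q$ and $Q'$ be subsequential limits of the estimates and of the $Q'_n$. By (8) and (4), for every $s$ with $\rho(s)>0$,
$$\rho(s)K_s(Q\|P)\le\lambda rR\,T_s(Q)\qquad\text{and}\qquad K_s(Q\|Q')=0 .$$
We may therefore replace $Q$ by $Q'\in\mathscr A(P)$ in the first inequality. This gives $I_\rho(P)\le\lambda rR$, a contradiction.

So, for large $n$, failure implies $\ell(P)\ge\lambda n$. Apply Lemma 1 and sum over the systems. ∎

Our main result is that this guarantee cannot be improved, even by a procedure that moves time between systems adaptively. Let $H_L=1+1/2+\cdots+1/L$.

**Theorem 2** *Fix $\gamma\in(0,1)$ and $r\ge1$.*

*(a) For a profile $\rho$, there is a procedure with exponent at least $\big(\sum_iI_\rho(P_i)^{-1}\big)^{-1}$ on every instance satisfying A1 and A2 if and only if*
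$$r\sum_{s\ge1}\frac{\rho(s)}s\le1. \tag{9}$$
*Under (9), the algorithm achieves at least $\min_iI_\rho(P_i)$.*

*(b) On the instances with run times at most $L$, the largest fraction of (7) that any procedure can guarantee is exactly $1/(rH_L)$. The algorithm with $\rho\equiv1$ guarantees this fraction for all $L$ simultaneously.*

*The impossibility statements apply to all procedures, valid or not.*

**Proof:** The positive statements follow from Theorem 1.

For the converse, fix $L$ with $\rho(L)>0$. Suppose the guarantee in (a) holds on all instances with run times at most $L$. Take $\varepsilon\in(0,\gamma)$, and let $Q_0$ be the point mass at $(\tau,X)=(L,\gamma-\varepsilon)$.

Any $Q$ with $K_L(Q\|Q_0)<\infty$ equals $Q_0$, so $I_\rho(Q_0)=\infty$. Thus, when all systems have law $Q_0$, all are labeled infeasible with probability tending to one. Let $n_{i,s}$ be the expected number of units then spent on system $i$ at age $s$. We have $\sum_{i,s}n_{i,s}\le n$.

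For $s\le L$ and large $a$, consider the feasible law
$$P_{(s)}=(1-e^{-a})\,\delta_{(s,1)}+e^{-a}Q_0 .$$
Let $Q\in\mathscr A(P_{(s)})$ have $K_L(Q\|P_{(s)})<\infty$. Then $Q$ is supported on the same two points. Its mean is at most $\gamma$, so it gives the second point mass at least $\beta=(1-\gamma)/(1-\gamma+\varepsilon)$. Hence $K_s(Q\|P_{(s)})\ge\beta a-\log2$, while $T_s(Q)=s$. It follows that
$$I_\rho(P_{(s)})\ge\frac{\rho(s)(\beta a-\log2)}s .$$

Give system $i$ the law $P_{(s)}$, and the others the law $Q_0$. The guaranteed exponent on this instance is $I_\rho(P_{(s)})$. The outcome laws of $Q_0$ and $P_{(s)}$ differ only at age $s$, where their relative entropy is $a$. So the relative entropy of the first experiment with respect to this one is $a\,n_{i,s}$.

Apply (3) to the event that system $i$ is labeled infeasible. This gives
$$\liminf_n\frac{n_{i,s}}n\ge\frac{\rho(s)}s\Big(\beta-\frac{\log2}a\Big). \tag{10}$$
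Sum over $i$ and $s\le L$, and then let $a\to\infty$ and $\varepsilon\to0$. We obtain $r\sum_{s\le L}\rho(s)/s\le1$. As $L$ ranges over the support of $\rho$, this proves (9).

For (b), take $\rho(s)=\kappa1\{s\le L\}$. On laws with $\tau\le L$ we have $I_\rho=\kappa I$. The same inequality then reads $r\kappa H_L\le1$. ∎

Without a bound on run times, no positive fraction of (7) can be guaranteed. One can nevertheless use
$$\rho^*(s)=\frac3{(4+\log s)^2},\qquad\text{for which}\qquad\sum_s\frac{\rho^*(s)}s\le3\Big(\frac1{16}+\frac14\Big)<1 .$$
With this profile, the algorithm has a positive exponent on every instance. Its exponent is at least $\rho^*(c)\min_iI^{(c)}(P_i)/r$ for every $c$.

**Remark.** The factor $r$ in Theorem 2 arises through the mechanism that Degenne (2023) found for testing whether all means exceed a threshold. The factor $H_L$ is the counterpart of the logarithm of Luby, Sinclair, and Zuckerman (1993).

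The factor $r$ can be avoided if we accept a smaller rate for each system. Define the Chernoff-type rate
$$C_\rho(P)=\inf_{Q\in\mathscr P,\ Q'\in\mathscr A(P)}\ \sup_s\ \rho(s)\frac{\max\{K_s(Q\|P),K_s(Q\|Q')\}}{T_s(Q)}\ \le\ I_\rho(P).$$
For each system, let $G^*$ be the largest value of $\max(G^+,G^-)$ seen so far. The *shared algorithm* gives each unit to a system with the smallest $G^*$, which spends it according to steps 1 and 2. Each system is labeled from a state that attains its $G^*$.

This least-evidence principle appears in a remark of Szechtman and Yücesan (2008). The next proof adapts the analyses of Locatelli, Gutzeit, and Carpentier (2016) and Ouhamma et al. (2021).

**Theorem 3** *Assume A1, A2, and $R(P_i)<\infty$ for all $i$. The shared algorithm is valid, and its exponent is at least $\big(\sum_iR(P_i)/C_\rho(P_i)\big)^{-1}$.*

**Proof:** Validity again follows from Lemma 1. Let $\lambda>0$ be below the stated bound. Choose $0<\kappa_i<C_\rho(P_i)$ with $\lambda\sum_iR(P_i)/\kappa_i<1$.

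By Lemma 1, outside an event of probability $e^{-\lambda n+o(n)}$, every system satisfies $\ell(P_i)<\lambda n$ in every state. Assume this holds. The statistic $G^\pm$ that supports the wrong label is then always below $\lambda n$.

For large $n$, the statistic that supports the correct label is at least $\lambda n$ in any state of level at least $\lambda n/\kappa_i$. Otherwise, (8) and (4) would produce $Q$ and $Q'\in\mathscr A(P_i)$ showing that $C_\rho(P_i)\le\kappa_i$.

By Lemma 2, system $i$ therefore has $G^*\ge\lambda n$ once it has received $\lceil R(P_i)\lambda n/\kappa_i\rceil+b$ units. For large $n$ these numbers sum to at most $n$. A system with $G^*\ge\lambda n$ receives nothing while another has $G^*<\lambda n$. So all systems reach $G^*\ge\lambda n$ within the budget, and all labels are correct. ∎

## 4 EFFECTIVE COST AND EXAMPLES

We now bound the rates in terms of the gap $\Delta=|\mu(P)-\gamma|$ and the distribution of $\tau$. The constants are not optimized.

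**Theorem 4** *Assume A1 and A2, and let $\lambda>0$.*

*(a) Let $\rho$ be a positive profile with $\sqrt s\,\rho(s)$ nondecreasing. If $E\min\{1,\sqrt{\lambda\tau/\rho(\tau)}\}\le\Delta/14$, then $I_\rho(P)\ge C_\rho(P)\ge\lambda/52$.*

*(b) If $E\min\{1,\sqrt{\lambda\tau}\}\le\Delta/14$, then the roulette with $W_s=s^{-1/2}$ for $s<1/\lambda$ has exponent at least $\lambda/52$.*

*(c) Suppose $X$ is Bernoulli with $1/4\le P(X=1\mid\tau)\le3/4$. If $E\min\{1,\sqrt{\lambda\tau}\}\ge4\Delta$, then $I(P)\le\lambda/3$.*

**Proof:** (a) Put $\phi(s)=\min\{1,\sqrt{\lambda s/\rho(s)}\}$, $\phi(\infty)=1$, and $\Phi=E_P\phi(\tau)$. Then $\phi$ is nondecreasing and $\phi(s)/s^{3/4}$ is nonincreasing. Let $c$ be the last age with $\phi(c)<1$, which exists because $\Phi<1$. Take $W_s=1/\phi(s)$ for $s\le c$ and $W_{c+1}=0$.

We first show that, for every $t$,
$$\sum_{s\le c}w_s\phi(s)^2\min\{1,t/s\}\le13\,\phi(t). \tag{11}$$
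The term $s=c$ equals $\phi(c)\min\{1,t/c\}$, which is at most $\phi(t)$. For $s<c$ we have $w_s\phi(s)^2\le\phi(s+1)-\phi(s)$. Among these ages, those with $s<t$ contribute at most $\phi(t)$. Those in $[2^jt,2^{j+1}t)$ contribute at most
$$2^{-j}\phi(2^{j+1}t)\le2^{3/4-j/4}\phi(t).$$
Since $\sum_{j\ge0}2^{3/4-j/4}<11$, this proves (11).

Suppose $C_\rho(P)<\lambda/52$. Then there are $Q$ and $Q'\in\mathscr A(P)$ for which both $K_s(Q\|P)$ and $K_s(Q\|Q')$ are at most $\phi(s)^2T_s(Q)/(52s)$ for all $s\le c$. Since $T_s(Q)/s=E_Q\min\{1,\tau/s\}$, (11) gives
$$\sum_sw_sK_s(Q\|P)\le\tfrac14E_Q\phi(\tau),\qquad\sum_sw_sK_s(Q\|Q')\le\tfrac14E_Q\phi(\tau). \tag{12}$$

Let $f,f',g$ be the square roots of the densities of $P^c,Q'^c,Q^c$ with respect to a common measure. Regard $\phi(\tau)$ as a function of the censored observation, equal to one on unfinished runs. Write
$$\|h\|_+^2=\int h^2\phi,\qquad\|h\|_-^2=\int h^2/\phi,$$
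so that $\|h\|_+\le\|h\|_-$.

We have $1/\phi\le w_c+\sum_{s<c}w_s1\{\tau\le s\}$. Also, relative entropy dominates the squared $L^2$ distance between root densities. Hence (12) yields
$$\|f-g\|_-\le\tfrac12\|g\|_+,\qquad\|f'-g\|_-\le\tfrac12\|g\|_+ .$$
Since $\|f\|_+=\sqrt\Phi$, the triangle inequality gives, in turn,
$$\|g\|_+\le2\sqrt\Phi,\qquad\|f-f'\|_-\le2\sqrt\Phi,\qquad\|f'\|_+\le3\sqrt\Phi .$$
By the Cauchy–Schwarz inequality,
$$\int|f^2-f'^2|\le\|f-f'\|_-\,\|f+f'\|_+\le8\Phi .$$

The expectations of $X1\{\tau\le c\}$ under $P$ and $Q'$ thus differ by at most $4\Phi$. Runs longer than $c$ contribute between $0$ and $\Phi$ to $\mu(P)$, and between $0$ and $9\Phi$ to $\mu(Q')$. Therefore $\Delta\le13\Phi$, which contradicts $\Phi\le\Delta/14$.

(b) Take $\rho\equiv1$, so that the weights above are proportional to $s^{-1/2}$. If (5) were below $\lambda/52$, then (11) would give (12) for some $Q=Q'\in\mathscr A(P)$. We have just shown this to be impossible. Apply Proposition 2.

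(c) Keep the law of $\tau$. Move $P(X=1\mid\tau)$ by $\frac14\min\{1,\sqrt{\lambda\tau}\}$, downward if $\mu(P)>\gamma$ and upward otherwise. The resulting law $Q$ lies in $\mathscr A(P)$. Given $\tau$, its relative entropy is at most its chi-square divergence, which is at most $\lambda\tau/3$. Hence $K_s(Q\|P)\le\lambda T_s(Q)/3$ for every $s$. ∎

For $0<x<1$, let $\Lambda(x)$ be the solution $\lambda$ of $E\min\{1,\sqrt{\lambda\tau}\}=x$. For outputs as in (c), any run-time distribution, and $\Delta<1/4$, we obtain
$$\tfrac1{52}\Lambda(\Delta/14)\le I(P)\le\tfrac13\Lambda(4\Delta). \tag{13}$$
If $E\sqrt\tau<\infty$, then $\Lambda(x)\sim x^2/(E\sqrt\tau)^2$ as $x\to0$. Near the threshold, the effective cost of a replication is therefore of order $(E\sqrt\tau)^2$.

The same expression appears in Neyman allocation over strata whose costs are known in advance. Here the cost of a run is unknown until it ends. Part (b) shows that, once a target exponent is chosen, one schedule independent of the distribution achieves the lower bound in (13).

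**Example 3** *Let outputs be as in (c), and let $P(\tau>s)\asymp s^{-\alpha}$. As $\gamma$ approaches $\mu(P)$, (13) gives*
$$I(P)\asymp\begin{cases}\Delta^2,&\alpha>1/2,\\ \Delta^2/\log^2(1/\Delta),&\alpha=1/2,\\ \Delta^{1/\alpha},&\alpha<1/2.\end{cases}$$
*The order $\Delta^2$, familiar from fixed run times, thus persists for $1/2<\alpha\le1$, where the mean run time is infinite. By Example 2, finishing every run gives exponent zero for all $\alpha$.*

**Example 4** *The profile $\rho^*$ satisfies the condition in (a). By Theorems 3 and 4, on every instance satisfying A1 and A2, the shared algorithm with this profile has exponent at least*
$$\frac1{3400}\left(\sum_{i=1}^r\frac{\big(E[\sqrt{\tau_i}\,(4+\log\tau_i)]\big)^2}{\Delta_i^2}\right)^{-1}.$$
*It uses no knowledge of the gaps or the run times. For fixed laws as in Example 3 with $\alpha>1/2$, this bound has the same order as (7) when the gaps are small.*

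**Example 5** *Take one system with run times at most $L$. Under the law $Q_0$ in the proof of Theorem 2, a procedure that never leaves an unfinished run starts at most $n/L+1$ runs. By (10) with $s=1$, it cannot guarantee more than a fraction $1/L$ of $I(P)$. The index algorithm guarantees $1/H_L$. For $L=1000$, these fractions are $0.001$ and about $0.134$.*

## 5 CONCLUDING REMARKS

When the budget is computer time and runs can be interrupted, the rate (2) takes the place of Cramér's rate in feasibility determination. Systematic roulette approaches it when the distributions are known. When they are unknown, condition (9) describes exactly which weighted versions of the rate can be guaranteed, and an index rule attains all of them.

The analysis assumes bounded outputs, free suspension and storage of runs, and no information from a run before it ends. The exponents are asymptotic, and we have not studied small-budget behavior numerically. The bounds in Theorems 3 and 4 are not claimed to have sharp constants. It remains open how the harmonic factor changes when the simulationist can inspect the state of an unfinished run.
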